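# On the convergence time of gradient flow dynamics for a weighted rank-one matrix approximation problem

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how long gradient flow takes to train a linear network with one hidden unit when the inputs are correlated. Our first result holds for every target and every positive definite input covariance. If the output layer is initialized at random and the layer imbalance exceeds an explicit threshold, the convergence time matches that for white inputs up to logarithmic factors. The proof uses an indefinite Lyapunov function for the adjoint system to show that random initialization is as effective as injected noise. Our second result shows that weight decay destroys this behavior. For every positive amount of decay, there are nearly white data for which the objective has no spurious minima and only strict saddle points, yet randomly initialized gradient flow needs time exponential in the dimension.

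## I. Introduction

The squared loss of a two-layer linear network has no spurious local minima [2], and gradient methods reach a global minimizer from almost every initial condition [3], [4]. These facts do not bound the convergence time. Du et al. [5] constructed a smooth function with only strict saddle points on which randomly initialized gradient descent takes exponential time. General polynomial bounds therefore require injected noise [6].

For one hidden unit and white inputs, the dynamics are completely understood. Mohammadi, Razaviyayn, and Jovanović [1] showed that, on each invariant manifold, the gradient flow reduces to a symmetric flow whose regions of attraction are half spaces. Rates for higher rank appear in [7]–[9], again for white inputs. All of these analyses track the components of the state along the singular vectors of the target.

With correlated inputs, those components drive one another and the invariant hyperplanes of [1] are lost. Rates are known for wide networks [10], [11], and special covariance models have been studied under small initialization [12]. The same obstacle arises for preconditioned eigensolvers, where the guarantees in [13], [14] require a sufficiently good starting vector. Treating the coupling as an error in the power method [15] requires it to shrink with the dimension. To the best of our knowledge, no global rate has been established for a single hidden unit with general data.

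In this paper, we prove two results.

1. **Fast convergence for arbitrary data (Theorem 2).** Suppose the imbalance $b$ exceeds a threshold that does not depend on the dimension, the accuracy, or any spectral gap. Then the flow reaches relative accuracy $\epsilon$ in time $b/(\epsilon\sigma_1^2)$ up to logarithmic factors, where $\sigma_1$ is the norm of the whitened target. This is optimal up to those factors even for white inputs.
2. **Exponential time with weight decay (Theorem 3).** For every decay parameter and every Gaussian initialization scale, there are problems of dimension $n$ on which the flow stays a constant above the optimal value until time $\mathrm e^{cn}$. Their covariance can be arbitrarily close to the identity, and all their non-optimal stationary points have inverse-polynomial negative curvature.

The first result rests on two new ingredients. The first is an identity that forces stable and unstable manifolds to meet transversally (Lemma 2). The second is a nearly volume-preserving change of the initial condition that imitates injected noise (Lemma 6).

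The connection between quadratic Lyapunov functions, transversality, and shadowing is classical [16], [17]. The comparison of two nearby trajectories in Lemma 5 follows an idea in [6]. Imbalance has been used to obtain rates in other settings [11], [18]. Theorem 3 exhibits the compounding delays discovered in [5] in a standard learning objective.

The paper is organized as follows. Section II formulates the problem, Section III establishes transversality, and Section IV derives the convergence time. Section V treats weight decay, and Section VI states what remains open.

## II. Problem formulation

### A. Weighted rank-one approximation problem

Training a linear network with one hidden unit, input covariance $B\succ0$, and target $0\ne M\in\mathbb R^{m\times n}$ amounts to

$$\underset{x,\,y}{\text{minimize}}\quad f(x,y):=\tfrac12\,\|(xy^T-M)B^{1/2}\|_F^2. \tag{P1}$$

Let $A:=MB$, $z:=(x,y)$, $p:=\|x\|^2$, and $q:=y^TBy$. The gradient flow dynamics are

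$$\dot x=Ay-qx,\qquad \dot y=A^Tx-pBy. \tag{GF}$$

For $B=I$, this is the system studied in [1].

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $MB^{1/2}$. We measure progress by

$$E:=2\,(f(0)-f(z))=2x^TAy-pq,$$

whose maximum is $\sigma_1^2$. Along (GF),

$$\dot E=2\|\dot z\|^2,\qquad \dot p=2x^T\dot x=2y^T\dot y=E-pq. \tag{1}$$

### B. Invariant manifolds and initial conditions

By (1), the manifolds $\mathcal S_b:=\{\|x\|^2-\|y\|^2=b\}$ of [1] remain invariant for every $B$.

*Assumption 1:* The vector $y_0$ is fixed, $x_0$ is uniformly distributed on a sphere centered at the origin, and $b:=\|x_0\|^2-\|y_0\|^2$ satisfies

$$b\,\sqrt{\lambda_{\min}(B)}\ \ge\ 3\sigma_1+2\Omega,\qquad \Omega:=\|x_0y_0^TB^{1/2}\|_F.$$

By conditioning, this covers any isotropic Gaussian $x_0$ independent of $y_0$, on the event that the inequality holds. For $y_0=0$, the condition $\|x_0\|^2\ge3\sqrt{\operatorname{cond}(B)}\,\|M\|$ suffices.

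Rescaling the state by $\sqrt b$ and time by $b/\sigma_1^2$ replaces $(A,B)$ with $(bA,\,b^2B)/\sigma_1^2$. In the lemmas and proofs of Sections II–IV, we therefore take

$$b=\sigma_1=1,\qquad \|AB^{-1/2}\|=1,\qquad B\succeq(3+2\Omega)^2I.$$

We write $L:=\|B\|$ and $d:=m+n$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

*Lemma 1:* The trajectory stays in $\mathcal K:=\{z\in\mathcal S_1 : \|y\|^2\le1/3\}$, and $E(t)\ge-1$ for $t\ge\log L$.

*Proof:* Since $|x^TAy|\le\sqrt{pq}$ and $E$ is nondecreasing,

$$(\sqrt{pq}-1)^2\le1-E\le1-E(0)\le(1+\Omega)^2.$$

Thus $p\|y\|^2\le(2+\Omega)^2/(3+2\Omega)^2\le4/9$. Together with $p=1+\|y\|^2$, this gives $\|y\|^2\le1/3$.

Next,

$$\dot E\ge18\,\|B^{-1/2}\dot y\|^2=18\,(\|B^{-1/2}A^Tx\|^2-pE).$$

Hence $\dot E\ge-18E$ while $E<0$. The second claim follows because $-E(0)\le L$. ■

On $\mathcal K$, we have $1\le p\le4/3$ and $\|y\|^2\le p/4$.

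### C. Weight decay

For $\mu>0$, we also consider

$$\underset{x,\,y}{\text{minimize}}\quad f_\mu(z):=f(z)+\tfrac\mu2\|z\|^2. \tag{P2}$$

Its gradient flow is (GF) with the additional term $-\mu z$. The imbalance now decays as $b(t)=b(0)\mathrm e^{-2\mu t}$.

## III. Gradient flow dynamics: transversality

The delays in [5] compound because a direction that is contracted near one saddle point is needed to escape the next. In this section, we rule this out for (GF).

### A. A Lyapunov function for the adjoint system

The Jacobian of (GF) is the symmetric matrix

$$J=\begin{bmatrix}-qI&A-2xy^TB\\ A^T-2Byx^T&-pB\end{bmatrix}.$$

The normal $\nu:=(x,-y)$ to $\mathcal S_1$ satisfies $\dot\nu=-J\nu$. A covector of $\mathcal S_1$ is a vector modulo $\nu$, and we represent it by $\xi=(\alpha,\beta)$ with $\alpha^Tx=0$. On $\mathcal K$, the norm $\|\xi\|$ is within a constant factor of the dual norm. The adjoint system on $\mathcal S_1$ is

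$$\dot\xi=-J\xi-\lambda\nu, \tag{2}$$

where the scalar $\lambda$ maintains $\alpha^Tx=0$. Since $\ddot z=J\dot z$ and $\nu^T\dot z=0$, the quantity $\iota:=\xi^T\dot z$ is constant.

*Lemma 2:* Along any trajectory in $\mathcal K$ and any solution of (2), the function

$$V:=\frac{\xi^TJ\xi}{p}-\frac{\dot p\,\|\alpha\|^2}{p^2}$$

satisfies $\dot V\le-c\|\dot\xi\|^2+CL\,|\iota|\,\|\xi\|$.

*Proof:* Define $e:=y^TB\beta$, $r:=\alpha^T\dot x=\alpha^TAy$, and $(g,h):=-J\xi$, so that

$$g=q\alpha-A\beta+2ex,\qquad h=pB\beta-A^T\alpha.$$

Since $\beta^T\dot y=x^TA\beta-pe=\iota-r$, we have $x^Tg=pe+r-\iota$ and $y^Th=pe-r$. Consequently,

$$s:=x^Tg-y^Th=2r-\iota,\qquad \lambda=\frac{x^Tg+r}{p}=e+\frac sp. \tag{3}$$

For $Q:=\xi^TJ\xi$, differentiation gives

$$\begin{aligned}\dot Q&=-2\|J\xi\|^2+2\lambda s-4re-\dot q\|\alpha\|^2-\dot p\,\beta^TB\beta\\ &=-2\|J\xi\|^2+2s^2/p-2e\iota-\dot q\|\alpha\|^2-\dot p\,\beta^TB\beta.\end{aligned}$$

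We now use three identities, the last of which follows from (1):

$$p\,\beta^TB\beta=q\|\alpha\|^2-2\alpha^Tg-Q,\qquad \tfrac{\mathrm d}{\mathrm dt}\|\alpha\|^2=2\alpha^Tg,\qquad \ddot p+\dot pq+p\dot q=2\|\dot z\|^2.$$

The terms containing $Q$ and $\alpha^Tg$ cancel in $\dot V$, which leaves

$$p\dot V=-2\|J\xi\|^2+\frac{2s^2}p-2e\iota-\frac2p\Big(\|\dot z\|^2-\frac{\dot p^2}p\Big)\|\alpha\|^2. \tag{4}$$

Let $\dot x_\perp$ be the component of $\dot x$ orthogonal to $x$. By (1) and $\|y\|^2\le p/4$,

$$\|\dot x\|^2=\|\dot x_\perp\|^2+\frac{\dot p^2}{4p},\qquad \|\dot y\|^2\ge\frac{\dot p^2}p.$$

Hence the last term in (4) is at most $-2r^2/p=-(s+\iota)^2/(2p)$.

The Cauchy–Schwarz inequality gives $s^2\le\frac54p\|J\xi\|^2$, and $|e|+|s|+|\iota|\le CL\|\xi\|$ on $\mathcal K$. Therefore,

$$p\dot V\le-2\|J\xi\|^2+\frac{3s^2}{2p}+CL|\iota|\|\xi\|\le-\tfrac18\|J\xi\|^2+CL|\iota|\|\xi\|.$$

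Finally, (2) and (3) give $\|\dot\xi\|\le C(\|J\xi\|+|\iota|)$, which completes the proof. ■

*Theorem 1:* If $b\sqrt{\lambda_{\min}(B)}\ge3\sigma_1$, then the stable and unstable manifolds of any two hyperbolic equilibrium points of (GF) on $\mathcal S_b$ intersect transversally.

*Proof:* Equilibrium points satisfy $E=pq\ge0$. A connecting trajectory thus has $E\ge0$ and $pq\le4$, so it lies in $\mathcal K$.

If transversality fails, a nonzero solution of (2) annihilates the tangent spaces of both manifolds. It has $\iota=0$ and, by hyperbolicity, tends to zero as $t\to\pm\infty$. Then $V$ vanishes at both ends, and Lemma 2 forces $\dot\xi=0$. Hence $\xi=0$, a contradiction. ■

### B. A quantitative version

The next lemma requires no hyperbolicity. Fix an integer $T\ge1$, and let $P$ denote any quantity of the form $C(dLT)^C$. Let $\Phi$ be the flow map over a time step $1/\lceil CL\rceil$, chosen so that its first two derivatives are bounded by $C$ near $\mathcal K$. Sampling a trajectory on $[0,T]$ with this step gives $z_0,\dots,z_K$, where $K\le CLT$.

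*Lemma 3:* Along any trajectory in $\mathcal K$, consider the linear map on tangent vectors

$$(v_0,\dots,v_K)\ \mapsto\ \big(v_i-D\Phi(z_{i-1})\,v_{i-1}\big)_{i=1}^K,$$

where $v_0$ is restricted to the form $(v,0)$ with $v^Tx_0=0$. This map has a right inverse of norm at most $P$.

*Proof:* We bound the adjoint map from below. Let $\sum_{i=1}^K\|\xi_i\|^2=1$, and suppose that the image of $(\xi_i)$ under the adjoint map has norm $\varepsilon$.

Solve (2) backward from each $\xi_i$ over one time step. This gives a piecewise solution $\xi(t)$ with $\|\xi(t)\|\le C$. Its jumps, its final value $\xi(T)$, and its initial component $\alpha(0)$ all have norm at most $C\varepsilon$.

It follows that $|\iota|\le P\varepsilon$ throughout, that each jump of $V$ is at most $P\varepsilon$ in magnitude, and that $V(T)\ge-P\varepsilon$. Moreover, $V=-\beta^TB\beta\le0$ whenever $\alpha=0$, so $V(0)\le P\varepsilon$. Integrating the inequality in Lemma 2 over all steps yields $\int_0^T\|\dot\xi\|^2\le P\varepsilon$. Thus

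$$K^{-1/2}\le\max_i\|\xi_i\|\le CK\varepsilon+\sqrt{TP\varepsilon},$$

and $\varepsilon\ge1/P$. ■

## IV. Gradient flow dynamics: convergence time

In this section, we show that a small random perturbation would make the flow progress. We then show that the initial condition already supplies such a perturbation.

### A. Reducing the dynamics to a symmetric form

We append a constant state $\theta>0$ and define

$$\zeta=(u,w):=\theta\,\big(x/\|x\|,\ \|x\|\,y\big).$$

This is a diffeomorphism from $(0,\infty)\times\mathcal S_1$ onto $\{\zeta\in\mathbb R^d:u\ne0\}$. Let $\mathcal Z$ be the image of $[\frac12,3]\times\mathcal K$. In a neighborhood of $\mathcal Z$ of absolute radius, the diffeomorphism and its inverse have derivatives up to order three bounded by $C$.

The following lemma takes the place of the reduction in [1].

*Lemma 4:* With $G:=(pI+yy^T)^{-1}$, dynamics (GF) become

$$H\dot\zeta=S(E)\,\zeta,\qquad H:=\begin{bmatrix}pI&-xy^TG\\-Gyx^T&G\end{bmatrix},\qquad S(E):=\begin{bmatrix}-EI&A\\A^T&-B\end{bmatrix}. \tag{5}$$

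Near $\mathcal Z$, the matrix $H$ is $C$-Lipschitz in $\zeta$ and satisfies $cI\preceq H\preceq CI$. Moreover, $\zeta^TS(E)\zeta=0$ and $\dot E\ge c\|\dot\zeta\|^2$ there.

*Proof:* By homogeneity, take $\theta=1$. Differentiation and (1) give

$$p\dot u=Aw-(u^TAw)u,\qquad G\dot w=A^Tu-Bw.$$

Since $E=2u^TAw-w^TBw$, we have $\zeta^TS(E)\zeta=0$ and $u^TAw=E-w^TG\dot w$. Together with $u^T\dot u=0$ and $uw^T=xy^T$, this proves (5).

The matrix $H$ does not involve the data, and its Schur complement satisfies $pI-(y^TGy)xx^T\succeq(p/2)I$. This gives the bounds on $H$. Finally, $\dot E=2\dot\zeta^TH\dot\zeta/\|u\|^2$. ■

### B. Escape after a small perturbation

Let $c_0$ be a sufficiently small absolute constant. For $a\in(0,2]$ and $\Lambda\ge1$, set

$$\tau:=\lceil\Lambda/a\rceil,\qquad \Delta:=c_0a/\Lambda^3. \tag{6}$$

We call a point *stalled* if its trajectory satisfies $|E-(1-a)|\le2\Delta$ on $[0,\tau]$.

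*Lemma 5:* Let $\bar\zeta\in\mathcal Z$ and $\rho\le\Delta$. Stalled points occupy at most a fraction $d\,\mathrm e^{-c\Lambda}/\rho$ of the ball of radius $\rho$ around $\bar\zeta$.

*Proof:* Let $\bar H:=H(\bar\zeta)$ and $\bar S:=S(1-a)$. Let $\gamma$ be the largest eigenvalue of the pencil $(\bar S,\bar H)$, with eigenvector $v$.

Every vector $(u,w)$ satisfies $(u,w)^T\bar S(u,w)\le a\|u\|^2$. Equality holds when $u$ is a principal left singular vector of $AB^{-1/2}$ and $w=B^{-1}A^Tu$, in which case $\|w\|\le\|u\|/3$. Hence $ca\le\gamma\le Ca$.

By Lemma 4, a stalled trajectory that starts in the ball satisfies $\int_0^\tau\|\dot\zeta\|^2\le C\Delta$. It therefore stays within $\varrho:=C\sqrt{c_0}/\Lambda$ of $\bar\zeta$.

Consider two such trajectories $\zeta$ and $\zeta'$ whose difference $\phi:=\zeta'-\zeta$ is initially parallel to $v$. From (5) and $\zeta^TS(E)\zeta=0$, we obtain

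$$\begin{aligned}(E'-E)\,u^Tu'&=(H\dot\zeta+H'\dot\zeta')^T\phi,\\ H\dot\phi&=S(E)\phi-(E'-E)(u',0)-(H'-H)\dot\zeta'.\end{aligned}$$

Since $u^Tu'\ge c$, it follows that $\bar H\dot\phi=\bar S\phi+\psi$, where

$$\|\psi\|\le C\varrho\|\dot\phi\|+C\big(\Delta+\|\dot\zeta\|+\|\dot\zeta'\|\big)\|\phi\|.$$

The function $\chi:=\mathrm e^{-\gamma t}\phi$ satisfies

$$\bar H\dot\chi=-(\gamma\bar H-\bar S)\chi+\mathrm e^{-\gamma t}\psi.$$

The matrix $\gamma\bar H-\bar S$ is positive semidefinite and annihilates $\chi(0)$. Taking the inner product with $\dot\chi$ and integrating over $[0,\tau]$ thus yields

$$\|\dot\chi\|_{L^2}\le C\|\mathrm e^{-\gamma t}\psi\|_{L^2}\le C\varrho\|\dot\chi\|_{L^2}+C\big(\varrho\gamma\sqrt\tau+\Delta\sqrt\tau+\sqrt\Delta\big)\sup\|\chi\|.$$

For small $c_0$, we absorb the first term on the right and obtain

$$\sup\|\chi-\chi(0)\|\le\sqrt\tau\,\|\dot\chi\|_{L^2}\le C\sqrt{c_0}\,\sup\|\chi\|\le\tfrac13\sup\|\chi\|.$$

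Hence $\|\chi(\tau)\|\ge\frac12\|\chi(0)\|$, and so $\|\phi(0)\|\le4\varrho\,\mathrm e^{-\gamma\tau}\le\mathrm e^{-c\Lambda}$.

Every line parallel to $v$ therefore meets the stalled part of the ball in a set of diameter at most $\mathrm e^{-c\Lambda}$. The claim follows from Fubini's theorem. ■

### C. Moving the perturbation to the initial condition

The initial conditions in Assumption 1 have the form $\zeta_0=(u_0,\|u_0\|w_0)$, where $w_0:=\|x_0\|y_0$ is fixed. Since $\theta$ does not affect $(x,y)$, we may take $u_0$ to be uniform on the shell $\mathcal U:=\{1\le\|u_0\|\le2\}$.

*Lemma 6:* Let $t_*\in\{1,\dots,T\}$, and let $\omega\in\mathbb R^d$ satisfy $\|\omega\|\le1/P$. There is an injective smooth map $u_0\mapsto u_0'$ on $\mathcal U$, with Jacobian determinant at least $1/2$, that has the following property. The trajectory that starts from $u_0'$ and is displaced by $\omega$ at time $t_*$ stays within $P\|\omega\|$ of the trajectory from $u_0$ on $[0,T]$.

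*Proof:* We write $\Phi$ in the $\zeta$-coordinates. For a sequence $Z=(u_0,\zeta_1,\dots,\zeta_K)$, define the residual

$$\mathcal R(Z):=\big(\zeta_i-\Phi(\zeta_{i-1})\big)_{i=1}^K.$$

At an exact trajectory, $D\mathcal R$ is, up to bounded changes of coordinates, the direct sum of two maps. One is the map in Lemma 3. The other is a scalar difference operator for $\theta$, which has a right inverse of norm at most $K$.

Thus $D\mathcal R$ is surjective, and its pseudoinverse has norm at most $P$. Since $D\mathcal R$ is $C$-Lipschitz, the pseudoinverse and its derivative are bounded by $P$ within distance $1/P$ of these trajectories.

Let $\hat\omega$ be the residual that equals $\omega$ at time $t_*$ and vanishes elsewhere. The vector field

$$Y(Z):=D\mathcal R(Z)^\dagger\,\hat\omega$$

has norm and divergence at most $P\|\omega\|$ in magnitude. For $\|\omega\|\le1/P$, its time-one map is therefore defined near the exact trajectories. It moves them by at most $P\|\omega\|$ and has Jacobian determinant at least $1/2$. Since $D\mathcal R\,Y=\hat\omega$, it adds $\hat\omega$ to the residual.

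The change of variables $Z\mapsto(u_0,\mathcal R(Z))$ is injective and triangular with unit determinant. In these variables, the time-one map has the form $(u_0,\mathcal R)\mapsto(u_0',\mathcal R+\hat\omega)$. Its restriction to $\mathcal R=0$ is thus injective and has the same determinant. ■

### D. Global convergence

We state the result in the original units.

*Theorem 2:* Let Assumption 1 hold, let $\epsilon,\delta\in(0,1)$, and define

$$\ell:=\log\frac{(m+n)\,b^2\|B\|}{\epsilon\,\delta\,\sigma_1^2}.$$

With probability at least $1-\delta$, the trajectory of (GF) satisfies

$$f(z(t))-\min f\ \le\ \epsilon\,\big(f(0)-\min f\big)\qquad\text{for all }\ t\ \ge\ C\,\frac{b\,\ell^4}{\epsilon\,\sigma_1^2},$$

where $C$ is an absolute constant.

*Proof:* In normalized units, we need to reach $E\ge1-\epsilon$. Let $\Lambda:=C_1\ell$, with $C_1$ chosen below. Consider the numbers

$$a_j:=2\,(1-c_0/\Lambda^3)^j,\qquad j=0,1,\dots,$$

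that exceed $\epsilon$, and define $\tau_j$ and $\Delta_j$ by (6). Set $t_0:=\lceil\log L\rceil$ and $t_{j+1}:=t_j+\tau_j$. Summing a geometric series shows that all these times are at most

$$T:=t_0+\lceil3\Lambda^4/(c_0\epsilon)\rceil.$$

By Lemma 1, $E(t_0)\ge1-a_0$. If $E(T)<1-\epsilon$, monotonicity of $E$ implies that $u_0$ lies in one of the sets

$$\mathcal F_j:=\big\{u_0\in\mathcal U:\ 1-a_j\le E\le1-a_j+\Delta_j\ \text{ on }[t_j,t_{j+1}]\big\}.$$

Fix $j$, and let $\rho:=(dLT)^{-C}$ with $C$ large. For $\|\omega\|\le\rho$, apply Lemma 6 with $t_*=t_j$. The image of $\mathcal U$ lies in

$$\mathcal U':=\{\tfrac12\le\|u_0'\|\le2+1/m\},$$

whose volume is at most $4\operatorname{vol}\mathcal U$.

Let $\bar\zeta(u_0')\in\mathcal Z$ be the state at time $t_j$ of the trajectory from $u_0'$. The function $E$ is $CL$-Lipschitz near $\mathcal Z$, and $\Delta_j\ge c/T$. Hence, if $u_0\in\mathcal F_j$, the point $\bar\zeta(u_0')+\omega$ is stalled for $a=a_j$. Consequently,

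$$\tfrac12\operatorname{vol}\mathcal F_j\le\operatorname{vol}\{u_0'\in\mathcal U':\ \bar\zeta(u_0')+\omega\text{ is stalled}\}.$$

Averaging over $\omega$ in the ball of radius $\rho$ and applying Lemma 5 gives

$$\Pr(\mathcal F_j)\le8d\,\mathrm e^{-c\Lambda}/\rho.$$

There are at most $T$ values of $j$, so the failure probability is at most $(dLT)^C\mathrm e^{-c\Lambda}$. These constants do not depend on $C_1$, and a sufficiently large $C_1$ makes the bound at most $\delta$. Rescaling time by $b/\sigma_1^2$ completes the proof. ■

*Remark 1:* The bound is optimal up to logarithmic factors. Take $B=I$, $m=n$, $y_0=0$, and $\sigma_i^2=(1-2\epsilon)\sigma_1^2$ for $i\ge2$, with $\epsilon<1/2$. By [1, Theorem 3], $z(t)$ is proportional to $\mathrm e^{tW/2}z_0$, where $W$ has eigenvalues $\pm\sqrt{b^2+4\sigma_i^2}$. The principal component of $x$ therefore grows relative to the others by a factor of at most $2\mathrm e^{2\epsilon\sigma_1^2t/b}$. It must grow by a factor of order $\sqrt m$, which takes time of order $b\log m/(\epsilon\sigma_1^2)$.

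## V. Gradient flow dynamics: weight decay

Weight decay can create non-global minima in linear networks [19]. In this section, we show that it can cause exponential delay without creating any.

*Theorem 3:* Fix $\mu>0$, $\eta\in(0,1]$, and $a_x,a_y\ge0$, not both zero. There is $c_*>0$ such that, for infinitely many $n$, there are diagonal matrices $M,B\in\mathbb R^{n\times n}$ with $\|M\|\le2+\mu$ and $I\preceq B\preceq(1+\eta)I$ for which the following hold.

1. Every stationary point of (P2) is either a global minimizer or has a Hessian eigenvalue at most $-c_*n^{-5}$.
2. Let $x_0\sim\mathcal N(0,a_x^2I/n)$ and $y_0\sim\mathcal N(0,a_y^2I/n)$ be independent. With probability at least $1-\mathrm e^{-c_*n}$, the gradient flow of (P2) satisfies $f_\mu(z(t))-\min f_\mu\ge c_*$ for all $t\le\mathrm e^{c_*n}$.

For $a_y=0$ and $a_x^2=4(2+\mu)$, Assumption 1 holds with high probability. With the same data and initialization, the flow without weight decay thus reaches any fixed accuracy in time $O(\log^4n)$.

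### A. Construction and equilibrium points

Let $n=(R+1)N$, where $R$ is a large fixed integer and $N\to\infty$. In this section, $c$ and $C$ may depend on $\mu,\eta,a_x,a_y$, but not on $R$ or $N$.

We divide the coordinates into groups $i=0,\dots,N$. Group $0$ has $RN$ coordinates, and every other group has one. A superscript $i$ denotes the part of a vector in group $i$. Define

$$s_i:=1+\frac{\eta i}N,\qquad k(s):=\mu+\sqrt s\,\Big(1+\frac{\mu(s-1)}N\Big).$$

On group $i$, let $B=s_iI$ and $A=k_iI$, where

$$k_i:=k(s_i)\ \ (i<N),\qquad k_N:=\sqrt{k(s_N)^2+\mu\eta^2/200}.$$

For large $N$, the matrix $M=AB^{-1}$ satisfies $\|M\|\le2+\mu$. On $[1,2]$, we also have

$$(k^2)'=\frac{k(k-\mu)}s+\frac{2\mu k\sqrt s}N,\qquad -\mu\le(k^2)''\le-\frac\mu6. \tag{7}$$

The bounds follow from $(k^2)''=-\frac\mu2s^{-3/2}+O(1/N)$.

Let $E_\mu:=2(f_\mu(0)-f_\mu)=E-\mu\|z\|^2$. Writing $x=\sqrt p\,\hat x$ with $\|\hat x\|=1$ and maximizing $E_\mu$ over $y$ gives

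$$\Psi(p,\hat x)=\sum_i\|\hat x^i\|^2F_i(p),\qquad F_i(p):=\frac{k_i^2p}{ps_i+\mu}-\mu p.$$

Each $F_i$ is strongly concave on bounded intervals. Its maximizer is $p_i:=(k_i-\mu)/s_i$, and its maximum is $(k_i-\mu)^2/s_i$. Hence

$$\max F_i\le1+C/N\ \ (i<N),\qquad \max F_N\ge1+c. \tag{8}$$

*Proof of Theorem 3, part 1:* The Hessian of $f_\mu$ at the origin has the eigenvalue $\mu-k_0=-1$.

Every other stationary point corresponds to a stationary point of $\Psi$. There, all groups with $\hat x^j\ne0$ share the same value $F_j(p)$, and $\sum_j\|\hat x^j\|^2F_j'(p)=0$. In particular, $c\le p\le C$. The map $(p,\hat x)\mapsto(x,y)$ has a bounded derivative, so it suffices to find curvature at least $cN^{-5}$ for $\Psi$.

Choose $i$ with $\|\hat x^i\|^2\ge1/(N+1)$, and let $c'$ be a small constant. There are three cases.

*Case 1: $|p-p_i|\ge c'N^{-2}$.* The vector $v:=(F_j'(p)\hat x^j)_j$ is tangent to the sphere, and $\|v\|^2\ge cN^{-5}$. In the directions $\partial_p$ and $v/\|v\|$, the Hessian of $\Psi$ is

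$$\begin{bmatrix}O(1)&2\|v\|\\2\|v\|&0\end{bmatrix}.$$

This matrix has an eigenvalue at least $cN^{-5}$.

*Case 2: $|p-p_i|<c'N^{-2}$ and $i<N$.* By (7), the function $k(s)^2-k_i(p_is+\mu)$ vanishes at $s_i$, has derivative at least $2\mu/N$ there, and has second derivative at least $-\mu$. Its value at $s_{i+1}$ is thus at least $\mu\eta/N^2$. Therefore,

$$F_{i+1}(p_i)-F_i(p_i)=p_i\,\frac{k_{i+1}^2-k_i(p_is_{i+1}+\mu)}{p_is_{i+1}+\mu}\ge cN^{-2}.$$

For small $c'$, half of this bound persists at $p$. Rotating $\hat x$ toward group $i+1$ then has curvature at least $cN^{-2}$.

*Case 3: $|p-p_N|<c'N^{-2}$ and $i=N$.* By (8), only group $N$ is active. Then $p=p_N$, and the point is a global minimizer. ■

### B. Slow trajectories

Each coordinate pair in group $i$ obeys a linear system with the matrix

$$\begin{bmatrix}-q-\mu&k_i\\k_i&-ps_i-\mu\end{bmatrix}.$$

If $\gamma_i$ is the largest eigenvalue of this matrix, then

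$$\|z^i(t)\|\le\|z^i(0)\|\exp\int_0^t\gamma_i. \tag{9}$$

The next lemma shows that groups sufficiently far ahead of the occupied ones are contracted.

*Lemma 7:* Let $\|z\|\le C$, $\|y\|\ge c$, and $\varsigma\in[1,1+\eta/2]$. Let $\varepsilon>0$ be an upper bound on

$$\|\dot z\|+|b|+\sum_{s_i>\varsigma}\|z^i\|^2.$$

Then every group with $s_i>\varsigma$ satisfies

$$\gamma_i\le C\,(N^{-2}+\sqrt\varepsilon)-c\,(s_i-\varsigma)^2.$$

*Proof:* Since $\gamma_i\le C$, we may assume that $\varepsilon$ is small. Define

$$D_i:=k_i^2-(q+\mu)(ps_i+\mu).$$

The two eigenvalues have product $-D_i$, and the smaller one lies in $[-C,-\mu]$. It therefore suffices to prove the bound for $D_i$.

The weights $\pi_i:=\|y^i\|^2/\|y\|^2$ give the mean $\bar s:=\sum_i\pi_is_i=q/\|y\|^2$. The identity

$$D_i\,y^i=k_i\dot x^i+(q+\mu)\dot y^i$$

implies $\sum_i\pi_iD_i^2\le C\varepsilon^2$.

Since all $s_i$ lie in $[1,2]$, the groups with $s_i\ge\bar s-\sqrt\varepsilon$ have total weight at least $\sqrt\varepsilon/2$. Those with $s_i>\varsigma$ have total weight at most $C\varepsilon$. Hence some $j<N$ satisfies

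$$\bar s-\sqrt\varepsilon\le s_j\le\varsigma,\qquad |D_j|\le C\sqrt\varepsilon.$$

From $|b|\le\varepsilon$, we obtain $ps_j\ge q-C\sqrt\varepsilon$. The bound on $D_j$ then gives $q+\mu\le k_j+C\sqrt\varepsilon$, and so

$$(q+\mu)\,ps_j=k_j^2-D_j-\mu(q+\mu)\ge k_j(k_j-\mu)-C\sqrt\varepsilon.$$

By (7), the function $D(s):=k(s)^2-(q+\mu)(ps+\mu)$ thus satisfies $D'(s_j)\le C(N^{-1}+\sqrt\varepsilon)$ and $D''\le-\mu/6$. For $s\in[\varsigma,2]$, it follows that

$$D(s)\le C\,(N^{-2}+\sqrt\varepsilon)-\tfrac\mu{24}(s-\varsigma)^2.$$

This proves the claim for $i<N$. For $i=N$, the additional term $\mu\eta^2/200$ is at most $\frac\mu{48}(s_N-\varsigma)^2$. ■

*Proof of Theorem 3, part 2:* With probability at least $1-\mathrm e^{-c_*n}$, the initial condition satisfies two bounds:

- $\sum_{i\ge1}\|z^i\|^2\le C/R$;
- the triple $(\|x^0\|^2,\|y^0\|^2,\langle x^0,y^0\rangle)$ is within $C/R$ of $(a_x^2,a_y^2,0)$.

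We work on this event. Since $f_\mu$ is nonincreasing, $\|z(t)\|\le C$ and $\int_0^\infty\|\dot z\|^2\le C$.

*Initial phase.* Suppose first that only group $0$ is present. The triple above then obeys a closed system, which we start at $(a_x^2,a_y^2,0)$. Along it,

$$\tfrac{\mathrm d}{\mathrm dt}\,x^Ty\ge(p+q)(1-x^Ty).$$

Thus $x^Ty$ becomes positive and stays away from zero. The trajectory approaches the nonzero stationary points, where $E_\mu=1$. Choose $t_0$ such that $E_\mu(t_0)\ge3/4$ for this system and $t_0^{-1/10}\le\eta/4$.

In the full system, (9) bounds the squared norm of the other groups on $[0,t_0]$ by $C/R$. For large $R$, Grönwall's inequality gives $E_\mu(t_0)\ge1/2$. Hence $\|y(t)\|\ge c$ for all $t\ge t_0$, and Lemma 7 applies.

*A moving barrier.* Let $C_2$ be a large constant and $T:=\mathrm e^{\eta N/(4C_2)}$. For $t\in[t_0,T]$, define

$$\varsigma(t):=1+\frac\eta4-t^{-1/10}+\frac{C_2\log t}N,\qquad U(t):=\sum_{s_i>\varsigma(t)}\|z^i(t)\|^2.$$

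The function $\varsigma$ is increasing and takes values in $[1,1+\eta/2]$. We claim that $U(t)\le1/t$ on $[t_0,T]$.

Suppose this holds on $[t_0,t)$. In Lemma 7 at time $t'<t$, we may take $\varepsilon=\|\dot z\|+|b|+1/t'$. Hölder's inequality and the exponential decay of $b$ give $\int_{t_0}^t\sqrt\varepsilon\le Ct^{3/4}$.

If $s_i>\varsigma(t)$ and $t_0\le t'\le t/2$, then $s_i-\varsigma(t')\ge c\,(t^{-1/10}+C_2/N)$. For $t\ge4t_0$, Lemma 7 therefore yields

$$\int_0^t\gamma_i\le C+C\Big(\frac t{N^2}+t^{3/4}\Big)-c\,\Big(t^{4/5}+\frac{C_2^2\,t}{N^2}\Big)\le C-c\,t^{4/5},$$

provided that $C_2$ is large enough. The final bound also holds for $t\le4t_0$, because $\gamma_i\le C$.

By (9), $U(t)\le(C/R)\exp(-ct^{4/5})$. For a sufficiently large fixed $R$, this is at most $1/(2t)$. Since $U$ is right-continuous, the claim follows by continuation.

*Conclusion.* At time $T$, we have $\|z^N\|^2\le1/T$. Setting $z^N$ to zero changes $E_\mu$ by at most $C/T$, so (8) gives

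$$E_\mu(T)\le1+C/N+C/T,\qquad \max E_\mu\ge1+c.$$

Since $E_\mu$ is nondecreasing and $N=n/(R+1)$, the result follows. ■

## VI. Concluding remarks

Correlated inputs remove the invariant hyperplanes that describe gradient flow for rank-one approximation. On sufficiently unbalanced invariant manifolds, we have shown that transversality survives. This is enough to recover the convergence time of the whitened problem up to logarithmic factors. Weight decay makes the imbalance vanish, and it can make the same network exponentially slow to train on a benign landscape.

Theorem 2 does not cover small or negative imbalance, where our sign estimate for (4) no longer applies. Whether (GF) converges in polynomial time in that regime remains open. Our results are also restricted to continuous time and to one hidden unit. Lemma 6 uses only smoothness and the conclusion of Lemma 3, so it should extend to other gradient flows whose adjoint systems admit a Lyapunov function like that of Lemma 2.
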